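\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\en}{\varepsilon_n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Efficient, asymptotically normal estimators of additive regression
components under covariate-dependent censorship and partly insufficient
follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an estimator of a component of an additive censored regression
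function that is asymptotically normal at the univariate rate. Follow-up needs
to be sufficient on only part of the covariate space, and this part is
unknown. The design density need not be differentiable, and the censoring may
depend on all $d$ covariates. The limiting variance is the efficiency bound.
For a component with $k$ derivatives, the censoring law must be H\"older in
the covariates of order above $\max\{kd/(2k+1),(d-1)/2\}$, and this threshold
is sharp in the minimax sense. Confidence intervals follow.
\end{abstract}

\section{Introduction}

In survival studies the response is often known only to exceed a censoring
time. A standard remedy is to smooth a synthetic response with the right
conditional mean, the simplest being obtained by inverse probability of
censoring weighting (IPCW) \cite{KSV}. When covariates are numerous, an
additive model restores univariate rates of convergence. For complete data,
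its components can be estimated by marginal integration \cite{Newey,LN} or
smooth backfitting \cite{MLN}, and series methods cope with rough designs and
rough nuisance components \cite{Wahl,GMW}.

For censored data, Debbarh and Viallon \cite{DV} proved that marginal
integration of IPCW responses is asymptotically normal at the rate
$n^{-k/(2k+1)}$. Their theorem rests on three restrictions. The censoring is
independent of the response and of the covariates. Follow-up is sufficient at
every covariate value. The design density has more than $kd$ derivatives.
Yang, El Ghouch and Van Keilegom \cite{YEV} later proved asymptotic normality
for smooth backfitting of synthetic responses. Sandqvist \cite{Sand} obtained
oracle limit laws for linear smoothers of the doubly robust responses of
\cite{RvdL}. He allows covariate-dependent censoring, under positivity at all
covariate values and a product condition on two nuisance rates. If no rate is
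available for the conditional law of the response, and a $\beta$-H\"older
censoring hazard is estimated at the usual rate $n^{-\beta/(2\beta+d)}$, that
condition reads $\beta>kd$. When positivity fails, the usual options are to
change the target \cite{CHIM,TDN} or to assume a location-scale model
\cite{VKA}.

The present paper keeps the target and the rate of \cite{DV}, relaxes all three
restrictions, and reduces the variance to its minimum. The main observation is
that additivity can replace follow-up. It is enough that each slice
$\{x_1=x\}$ meet the region where follow-up is sufficient. This region need
not be known or connected, and outside it all responses may be censored. The
censoring law may depend on the covariates, and $d/2$ derivatives always
suffice.

Section \ref{sec2} defines the estimator. Section \ref{sec3} gives its limit
law, with lower bounds for the variance and for the smoothness required of the
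censoring. Section \ref{sec4} deals with confidence intervals, and the proofs
are in Section \ref{sec5}.

\section{Notations}\label{sec2}

Let $Y\ge0$ be the response, $C\in(0,\infty]$ the censoring time, and
$\bX\in[0,1]^d$, $d\ge2$, a covariate with density $f$. We observe independent
copies of $(Y\wedge C,\1_{\{Y\le C\}},\bX)$ and put
$G(t|\bx)=\p(C>t\mid\bX=\bx)$. For a given measurable $\psi$, the model is
\[
m_\psi(\bx)=\E(\psi(Y)\mid\bX=\bx)=\mu+\sum_{\ell=1}^d m_\ell(x_\ell).
\]
By symmetry we treat the first component, and write $\bx=(x_1,\bz)$. Given a
compact interval $\mathcal C\subset(0,1)$, a density $q$ supported in
$\mathcal C$ and a point $x_0\in\mathcal C$, the target is, as in \cite{DV},
\[
\eta(x_0)=m_1(x_0)-\int m_1q .
\]

Let $\tau_\psi\le\infty$ be the infimum of those $t\ge0$ for which $\psi$ is
constant on $(t,\infty)$. Set $T=Y\wedge\tau_\psi$, $U=\psi(Y)$,
$Z=T\wedge C$ and $\delta=\1_{\{T\le C\}}$. Since $G(\cdot|\bx)$ will be
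continuous, the observation determines $(Z,\delta,\delta U)$ almost surely.

Let $K$ be a kernel and $h=h_n$ a bandwidth, and put
\[
J=\log n,\qquad M=\lceil\exp\sqrt{\log n}\,\rceil .
\]
We split the data into a \emph{pilot} sample of size $n_0=\lceil n/J\rceil$
and a \emph{main} sample indexed by $1,\dots,n$. As $n_0=o(n)$, one may read
$n$ as the total sample size in all the results. A \emph{cell} is a box
\[
A=\Big[x_0+\frac{j_1h}{M},x_0+\frac{(j_1+1)h}{M}\Big)\times
\prod_{\ell=2}^d\Big[\frac{j_\ell}{M},\frac{j_\ell+1}{M}\Big)\subset[0,1]^d,
\qquad j_\ell\in\mathbb Z .
\]
Its volume is $|A|=hM^{-d}$. The \emph{window} $\{x_0-h\le x_1<x_0+h\}$
consists of $2M^d$ cells. We write $A(i)$ for the cell of $\bX_i$, and $n_A^0$
and $n_A$ for the pilot and main counts in $A$. The estimator is built in four
steps. Only the first uses the pilot sample.

\medskip\noindent\emph{Step 1: screening.}
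Using the pilot observations in $A$, let $\tau_A$ be the $M$-th largest value
of $Z$, and let
$\hat\Lambda_A(t)=\sum_{Z_i\le t}(1-\delta_i)/\#\{j:Z_j\ge Z_i\}$. The cell is
\emph{retained} if
\[
n_A^0\ge n_0|A|/J\qquad\text{and}\qquad\hat\Lambda_A(\tau_A)\le\log J .
\]
For a retained cell, compute from the same observations
\begin{align*}
\hat D_A(t)&=\min_y\frac1{n_A^0}\sum_i\delta_i(U_i-y)^2
e^{\hat\Lambda_A(Z_i)}\1_{\{t\le Z_i\le\tau_A\}},\\
\hat V_A&=\hat D_A(0)+\int_{(0,\tau_A]}\hat D_A\,de^{\hat\Lambda_A}.
\end{align*}
Main observations outside the retained cells are not used, and sums over $i$
omit them from now on.

\medskip\noindent\emph{Step 2: censoring weights.}
The hat matrix of a set of indices is the orthogonal projection onto the
polynomials of degree less than $d/2$, evaluated at the corresponding $\bX_i$.
To \emph{peel} a set, remove the index with the largest diagonal entry (ties
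being broken by a fixed rule), recompute the hat matrix, and repeat until all
diagonal entries are at most $1/M$ or nothing is left.

Let $R_i(t)=\1_{\{t\le Z_i\wedge\tau_{A(i)}\}}$. For each $t$ and each retained
cell $A$, we form groups in the risk set $\{i:\bX_i\in A,\ R_i(t)=1\}$. Visit
the dyadic cubes of $[0,1]^d$ in order of increasing side, starting from a side
small enough to separate all the $\bX_i$. In each cube, peel the set of those
members of the risk set that lie in the cube and have no group yet. What
survives, if anything, is a new \emph{group}. Some indices may end up
ungrouped.

Let $\Pi(t)$ be the block diagonal projection made of the hat matrices of the
groups, with zero rows for all other indices. Put
$\omega_{ij}=\Pi_{ij}/(1-\Pi_{ii})$ for $j\ne i$, $\omega_{ii}=0$, and
\[
W_i(t)=\prod_{j:\ \delta_j=0,\ Z_j\le t}\{1+\omega_{ij}(Z_j)\},\qquad
\xi_i=\delta_iU_iW_i(Z_i)\1_{\{Z_i\le\tau_{A(i)}\}} .
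\]
With degree zero and a single group, $W_i$ is the reciprocal of the
Kaplan--Meier estimator of $G$.

\medskip\noindent\emph{Step 3: removing the other components.}
Let $\Delta$ be the power of $2$ in $[M/\sqrt n,2M/\sqrt n)$. A \emph{bin} is
a dyadic interval of length $\Delta$. A \emph{control} for a retained window
cell $A$ with $n_A\ge1$ is a vector $(c_i^A)$ such that $|c_i^A|\le M^2/n$ and,
for every bin $E$ and every $\ell\ge2$,
\begin{equation}\label{control}
\sum_ic_i^A\1_{\{X_{i,1}\in E\}}=\int_Eq,\qquad
\sum_ic_i^A\1_{\{X_{i,\ell}\in E\}}
=\frac1{n_A}\sum_{\bX_i\in A}\1_{\{X_{i,\ell}\in E\}} .
\end{equation}
If a control exists and $\hat V_A>0$, take the control of least Euclidean norm
and set
\[
w_A=1/\hat V_A,\qquad
\hat\eta_A=\frac1{n_A}\sum_{\bX_i\in A}\xi_i-\sum_ic_i^A\xi_i .
\]
All other cells receive $w_A=0$ and play no part in the sums over $A$ below.

\medskip\noindent\emph{Step 4: integration.}
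Let $u_i=(X_{i,1}-x_0)/h$. On a window cell $A$, the variable $(x_1-x_0)/h$
ranges over an interval. Let $u_A$ be its midpoint and $K_A$ the mean of $K$
over it. Define
\[
\hat I=\frac1{2nh}\sum_An_Aw_A,\qquad
\alpha_A=\frac{n_Aw_A}{nh\hat I}\{K_A+\pi(u_A)\},\qquad
\hat\eta(x_0)=\sum_A\alpha_A\hat\eta_A ,
\]
where $\pi$ is the polynomial of degree at most $k$ that solves
\begin{equation}\label{moments}
\sum_A\frac{\alpha_A}{n_A}\sum_{\bX_i\in A}u_i^j=\int u^jK(u)\,du,
\qquad j=0,\dots,k .
\end{equation}
We set $\hat\eta(x_0)=0$ if $\hat I=0$ or if this linear system is singular.

\begin{remark}
Several ingredients are borrowed. Inverse variance weights in marginal
integration appear in \cite{FHM}, and (\ref{control}) is a calibration
condition in the sense of \cite{DS}. Censoring weights based on Aalen's least
squares increments were used in \cite{SDR}. The gain in efficiency from
estimating the weights, and the variance $V$ below, go back to \cite{RR}. Here
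the increments are left-one-out and computed in peeled groups. This keeps the
bias under control however thin or irregular the risk set becomes.
\end{remark}

\section{Hypotheses and Results}\label{sec3}

Versions of $f$ and of the conditional laws are fixed throughout. The norm
$\|\cdot\|_\beta$ is the maximum of the sup norms of the derivatives of order
at most $\lceil\beta\rceil-1$ and of the H\"older constants, with exponent
$\beta+1-\lceil\beta\rceil$, of those of highest order. Let $L$ be a finite
constant.

\begin{itemize}
\item[$(C.1)$] $C$ and $Y$ are conditionally independent given $\bX$.
\item[$(C.2)$] $G(t|\bx)=\big(1-\int_0^tg(s|\bx)\nu(ds)\big)_+$, where $\nu$ is
an atomless probability measure, $g\ge0$ and
$\sup_s\|g(s|\cdot)\|_\beta\le L$.
\item[$(C.3)$] $\psi$ is bounded and $\Var(U\mid\bX)\ge1/L$ almost surely.
\item[$(C.4)$] The $m_\ell$ are Lipschitz, and $m_1$ has $k\ge1$ continuous
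derivatives.
\item[$(F)$] $f$ is bounded.
\end{itemize}
Independent censoring with a continuous law satisfies $(C.2)$ for every
$\beta$, with $g=1$. The positive part lets the end of follow-up vary with
$\bx$.

To describe the follow-up we use two disjoint open sets. Let $\cS$ consist of
the points of $(0,1)^d$ with a neighbourhood on which $f$ is continuous and
positive, the law of $(T,U)$ given $\bX=\bx$ is weakly continuous in $\bx$,
and, for some $c>0$,
\[
\p\{G(T|\bx)\ge c\mid\bX=\bx\}=1 .
\]
Let $\cS_0$ consist of the points with a neighbourhood on which, for some
$c>0$, every $\bx$ satisfies
\[
f(\bx)=0\qquad\text{or}\qquad\p\{G(T|\bx)=0\mid\bX=\bx\}\ge c .
\]
Thus follow-up is sufficient on $\cS$. On $\cS_0$ it is insufficient, or there
are no data.

\begin{itemize}
\item[$(A.1)$] For every $x\in\mathcal C$, the slice $\{x_1=x\}$ meets $\cS$.
\item[$(A.2)$] $(x_0,\bz)\in\cS\cup\cS_0$ for almost every $\bz$.
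\end{itemize}
The remaining conditions concern the choices of the statistician.
\begin{itemize}
\item[$(K)$] $K$ is bounded and vanishes outside $[-1,1]$, $\int K=1$, and
$\int u^jK=0$ for $1\le j<k$.
\item[$(Q)$] $q$ is bounded.
\item[$(H)$] $h=c_nn^{-1/(2k+1)}$ with $1/\log n\le c_n=O(1)$.
\end{itemize}

Put $Q(t|\bx)=\E(U\mid T\ge t,\bX=\bx)$, taken to be $0$ when undefined, and
\[
D(t|\bx)=\E\big[\{U-Q(t|\bx)\}^2\1_{\{T\ge t\}}\mid\bX=\bx\big].
\]
For $\bx\in\cS$, and with $0/0=0$, let
\[
V(\bx)=D(0|\bx)+\int D(t|\bx)\frac{g(t|\bx)}{G^2(t|\bx)}\,\nu(dt).
\]
Finally, set
\begin{gather*}
I=\int_{\{\bz:(x_0,\bz)\in\cS\}}\frac{f(x_0,\bz)}{V(x_0,\bz)}\,d\bz,\qquad
\sigma^2=\frac1I\int K^2,\qquad
b=\frac{m_1^{(k)}(x_0)}{k!}\int u^kK,\\
\beta^*=\max\Big\{\frac{kd}{2k+1},\ \frac{d-1}2\Big\}<\frac d2 .
\end{gather*}

\begin{theorem}\label{th1}
Assume $(C.1)$--$(C.4)$ with $\beta>\beta^*$, $(F)$, $(A.1)$, $(A.2)$, $(K)$,
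$(Q)$ and $(H)$. Then $0<I<\infty$, $\hat I\to I$ in probability, and
\[
\sqrt{nh}\,\{\hat\eta(x_0)-\eta(x_0)-h^kb\}
\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\sigma^2).
\]
\end{theorem}

The estimator does not use $\beta$, $\nu$, $L$, $\cS$ or $\cS_0$. To compare
variances, let $H(\bx)=\E\{\psi^2(Y)/G(Y|\bx)\mid\bX=\bx\}$.

\begin{corollary}\label{cor}
If $\{x_0\}\times(0,1)^{d-1}\subset\cS$, then for every density $q_{-1}$ on
$(0,1)^{d-1}$,
\[
\sigma^2\le\int K^2\int\frac{(H-m_\psi^2)(x_0,\bz)}{f(x_0,\bz)}\,
q_{-1}^2(\bz)\,d\bz .
\]
\end{corollary}

Indeed, $D(t|\bx)\le\E(U^2\1_{\{T\ge t\}}\mid\bX=\bx)$ and Fubini's theorem
give $V\le H-m_\psi^2$. The Cauchy--Schwarz inequality gives
$1\le I\int Vq_{-1}^2/f$.

\begin{remark}
$(i)$ In our normalization, the variance in \cite{DV} is the above bound with
$H$ in place of $H-m_\psi^2$. Whatever $q_{-1}$ is, it strictly exceeds
$\sigma^2$ unless $m_\psi(x_0,\cdot)q_{-1}=0$ almost everywhere. The choice
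$q_{-1}(\bz)=f(\bz|x_0)$ turns the bound into the variance of an unweighted
smoother of IPCW responses that knows the other components. This is the
benchmark for smooth backfitting.

$(ii)$ Both versions of the follow-up assumption of \cite{DV} bound $G(T)$ away
from zero. On a box where $f$ and the conditional law are continuous and $f>0$,
every interior point then lies in $\cS$, so $(A.1)$ and $(A.2)$ are automatic.
Two of our conditions are not stated in \cite{DV}: the lower bound in $(C.3)$,
and the weak continuity of the conditional law. Some continuity is needed there
too, to give a meaning to $H$ on a slice.

$(iii)$ Condition $(A.2)$ excludes regions of positive measure on the slice
where $G(T|\bx)$ is almost surely positive but not bounded away from zero. We
make no claim about that case.
\end{remark}

Variance can be traded for bias by changing $K$ or $h$. Efficiency therefore
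refers to the smoothed target
\[
\eta_h=\int K(u)\eta(x_0+hu)\,du=\eta(x_0)+h^kb+o(h^k).
\]
Let $\phi$ be smooth with support in $(-1,1)$. Let $s=s(\bX,Y)$ be bounded,
with $\E(s|\bX)=0$ and $\E(sU|\bX)=1$. Define $\p_n^{\phi,s}$ by its density
\[
1+(nh)^{-1/2}\phi\{(X_1-x_0)/h\}\,s
\]
with respect to the law of $(Y,C,\bX)$. This perturbation adds
$(nh)^{-1/2}\phi\{(\cdot-x_0)/h\}$ to $m_1$. It preserves $f$, $G$, $(C.1)$ and
the other components. An estimator $\tilde\eta$ is \emph{regular} if
$\sqrt{nh}\{\tilde\eta-\eta_h(\p_n^{\phi,s})\}$ has a limit law under
$\p_n^{\phi,s}$ that does not depend on $(\phi,s)$. For the lower bound, the
part of the response that is never seen must be nondegenerate:
\begin{itemize}
\item[$(A.3)$] Every point of $\cS_0$ has a neighbourhood on which
$\Var\{U\mid\bX=\bx,\ G(T|\bx)=0\}$ is bounded away from zero wherever
$f(\bx)>0$.
\end{itemize}

\begin{theorem}\label{th2}
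Under the conditions of Theorem \ref{th1}, $\hat\eta(x_0)$ is regular. If
$(A.3)$ also holds, the limit law of every regular estimator has variance at
least $\sigma^2$. If all these conditions hold except $(A.1)$, and the slice
$\{x_1=x_0\}$ misses $\cS$, then no regular estimator exists.
\end{theorem}

The threshold $\beta^*$ cannot be lowered, even with a uniform design and
sufficient follow-up. Take $\psi(y)=y\wedge1$ and $L\ge72$. Let
$\mathcal P(\beta,L)$ be the set of laws satisfying $(C.1)$--$(C.4)$ for which
$f=1$, the conditional law of $(T,U)$ is weakly continuous,
$G(T|\bX)\ge1/L$ almost surely, and $\sup|m_1^{(k)}|$ and the Lipschitz
constants of the $m_\ell$ are at most $L$.

\begin{theorem}\label{th3}
Assume $(K)$ and $(Q)$.

$(i)$ If $\beta>\beta^*$ and $h=n^{-1/(2k+1)}$, then
$n^{k/(2k+1)}\{\hat\eta(x_0)-\eta(x_0)\}$ is bounded in probability, uniformly
over $\mathcal P(\beta,L)$.

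$(ii)$ If $0<\beta<\beta^*$, then
\[
\varrho:=2\Big(2+\frac1k+\frac{d-1}\beta+\frac1{\beta\wedge k}\Big)^{-1}
<\frac k{2k+1},
\]
and there is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde\eta}\ \sup_{\p\in\mathcal P(\beta,L)}
\p\{|\tilde\eta-\eta(x_0)|\ge cn^{-\varrho}\}\ge1/4 .
\]
\end{theorem}

The case $\beta=\beta^*$ is left open. The term $kd/(2k+1)$ is analogous to the
oracle threshold for conditional treatment effects \cite{KBRW}. The term
$(d-1)/2$ dominates when $d>2k+1$. It appears because all the individuals at
risk at late times may lie in the window, and the censoring hazard must then be
learned from the window alone.

The proof of Theorem \ref{th1} goes as follows. Lemma \ref{lem1} shows that
screening separates $\cS$ from $\cS_0$, and that every retained cell, even a
borderline one, has negligible truncation bias. Lemma \ref{lem2} builds the
controls by chaining small boxes of $\cS$. Lemma \ref{lem3} bounds the bias of
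the censoring weights for all possible risk sets at once. A martingale argument
then reduces the estimator to a sum of conditionally independent terms.

\section{Application: construction of confidence intervals}\label{sec4}

\subsection{Construction of confidence intervals}

If $c_n\to0$, or if $\int u^kK=0$, the bias term in Theorem \ref{th1} is
negligible. Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of
$\mathcal N(0,1)$. Since $\hat I\to I$, the interval
\[
\Big[\hat\eta(x_0)\pm z_{\alpha/2}\Big(\frac{\int K^2}{nh\hat I}\Big)^{1/2}\Big]
\]
has asymptotic coverage $1-\alpha$. It involves no quantity beyond those
computed in Section \ref{sec2}. The sequences $J$ and $M$ were chosen for the
asymptotic theory, and we have not studied their tuning in finite samples.

\subsection{Illustration: a model with insufficient follow-up}

Let $\bX$ be uniform on $[0,1]^2$ and $m(\bx)=1/4+x_1/4+x_2$. Given $\bX$, let
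$Y$ be uniform on $[m(\bX)-1/4,m(\bX)+1/4]$. Let $C$ be independent of
$(\bX,Y)$ and uniform on $(0,1)$. With $\psi(y)=y\wedge2$ we have $m_\psi=m$.

Here $\cS=\{\bx\in(0,1)^2:x_1/4+x_2<1/2\}$, which carries $3/8$ of the
population. Almost everywhere else $H=\infty$ and IPCW responses are biased.
Where $x_1/4+x_2>1$, every response is censored. Nevertheless
$(A.1)$--$(A.3)$ hold, so the first component is estimated efficiently, and the
above interval is valid, at every $x_0\in(0,1)$.

\section{Proofs}\label{sec5}

By rescaling we assume $|\psi|\le1$. In the upper bounds we may decrease
$\beta$, enlarging $L$ if necessary, so we assume $\beta^*<\beta\le d/2$.

The letter $\kappa$ denotes a finite constant, and $\en$ a deterministic
sequence of order $O(M^{-1/\kappa})$. Both may change from line to line. Thus
$J^\kappa\en$ is again an $\en$, while $M^\kappa=n^{o(1)}$ and
$nh\ge n^{2/3}/J$. We write w.h.p.\ for ``with probability tending to one''.
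Any $n^\kappa$ events, each of probability $O(\exp(-M^{1/\kappa}))$, can be
excluded simultaneously.

We use two martingale inequalities. Let $\mathcal M$ be a square integrable
martingale started at $0$. Lenglart's inequality \cite{ABGK} states that
\[
\p(\sup|\mathcal M|>y)\le v/y^2+\p(\langle\mathcal M\rangle_\infty>v).
\]
If the jumps are bounded by $a$ and $\langle\mathcal M\rangle_\infty\le v$,
then \cite[Lemma 2.1]{vdG}
\begin{equation}\label{bern}
\p(\sup|\mathcal M|\ge y)\le2\exp\{-y^2/(2v+2ay)\}.
\end{equation}
We always apply (\ref{bern}) with $a\le\kappa/M$, $v\le J^\kappa/M$ and
$y=M^{-1/4}$.

Let $\lambda=g/G$, the censoring hazard with respect to $\nu$. Write
$g_A,G_A,\lambda_A$ for the values at the centre of $A$. By $(C.2)$,
$|g-g_A|+|G-G_A|\le\en$ on $A$. Hence, whenever $G_A(t)\ge1/(3J)$, we have on
$A$
\begin{equation}\label{loc}
G(t|\cdot)\ge\frac1{4J},\quad
\Big|\frac{G(t|\cdot)}{G_A(t)}-1\Big|+|\lambda(t|\cdot)-\lambda_A(t)|\le\en,
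\quad\|\lambda(t|\cdot)\|_\beta\le J^\kappa .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{The pilot sample}

Let $\p_A$ and $\E_A$ refer to a new observation conditioned on $\bX\in A$.
Define $Q_A$ and $D_A$ like $Q$ and $D$, under $\p_A$. Put
\begin{align*}
V_A&=D_A(0)+\int_0^{\tau_A}D_A\,d(1/G_A),\\
\Xi_A&=\int_0^{\tau_A}\E_A\big[\{Q(t|\bX)-Q_A(t)\}^2\1_{\{T\ge t\}}\big]
\,d(1/G_A)(t).
\end{align*}
The last integrand equals $D_A(t)-\E_AD(t|\bX)$, so $\Xi_A\le V_A$. Also
$V_A\ge1/L$ by $(C.3)$.

\begin{lemma}\label{lem1}
The function $V$ is finite and continuous on $\cS$. There are events
$\Omega_n$, determined by the pilot sample, with $\p(\Omega_n)\to1$, such that
the following holds along any sequence of pilot samples in $\Omega_n$.

$(a)$ Every retained cell satisfies
\[
G_A(\tau_A)\ge1/(3J),\qquad\p_A(T>\tau_A)\le M^\kappa/(nh),\qquad
|\hat V_A-V_A|\le\en .
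\]

$(b)$ If $\cK\subset\cS$ is compact, then for large $n$ all cells meeting $\cK$
are retained, and $|V_A-V(\bx)|+\Xi_A\to0$ uniformly over these cells and over
$\bx\in A\cap\cK$.

$(c)$ If $\cK\subset\cS_0$ is compact, then for large $n$ no cell meeting $\cK$
is retained.
\end{lemma}

\begin{proof}
We take for $\Omega_n$ the intersection of the almost sure and w.h.p.\ events
named below. None of them depends on $\cK$. By Chernoff's bound, w.h.p.\ every
cell with $\p(\bX\in A)\ge2|A|/J$ passes the test $n_A^0\ge n_0|A|/J$. Almost
surely, no cell of probability zero passes it. Condition on the cells to which
the pilot observations belong, and consider the cells that pass. For them
$n_A^0\ge nh/M^\kappa$.

$(a)$ Let $t_A=\inf\{t:G_A(t)\le1/(3J)\}\le\infty$. Up to time
$t_A\wedge\tau_A$, at least $M$ pilot observations of $A$ are at risk. The
compensator of $\hat\Lambda_A$ is the $\nu$-integral of the average of their
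hazards. By (\ref{bern}) and (\ref{loc}), w.h.p.\ all these cells satisfy
\begin{equation}\label{NA}
\sup_{t\le t_A\wedge\tau_A}|\hat\Lambda_A(t)+\log G_A(t)|\le\en .
\end{equation}
If $t_A\le\tau_A$, then $\hat\Lambda_A(\tau_A)\ge\log(3J)-\en>\log J$ and the
cell is rejected. This proves the first bound.

Let $z=\inf\{t:\p_A(Z>t)\le2M/n_A^0\}$, so that $\p_A(Z\ge z)\ge2M/n_A^0$. By
Chernoff's bound, $\tau_A\ge z$ except with probability $e^{-M/4}$. For a
retained cell it follows that
$\p_A(T>\tau_A)\le4J\,\p_A(Z>\tau_A)\le8JM/n_A^0$, which is the second bound.

Next consider the functions $\delta(U-y)^2\1_{\{t\le Z\le t'\}}/G_A(Z)$, for
$|y|\le1$ and $t\le t'\le t_A$. They are bounded by $12J$. A grid for $y$ and a
grid of quantiles of $Z$ cover them by $M^\kappa$ brackets of $L^1(\p_A)$-size
$1/M$. By Hoeffding's inequality, w.h.p.\ their pilot means are within $\en$ of
their expectations, uniformly and in all these cells. By $(C.1)$ and
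(\ref{loc}), the expectations are within $\en$ of
$\E_A[(U-y)^2\1_{\{t\le T\le t'\}}]$. Now
\begin{equation}\label{Dmin}
D_A(t)=\min_{|y|\le1}\E_A[(U-y)^2\1_{\{T\ge t\}}].
\end{equation}
So (\ref{NA}) and the second bound give $|\hat D_A-D_A|\le\en$ on
$[0,\tau_A]$. On this interval $e^{\hat\Lambda_A}\le J$ and
$|e^{\hat\Lambda_A}-1/G_A|\le\en$, while $D_A$ is nonincreasing and at most
$1$. Integration by parts gives the third bound.

$(b)$ On a neighbourhood of $\cK$ we have $f\ge c$ and $G(T|\bX)\ge c$, for
some $c>0$. Hence the cells meeting $\cK$ pass the count test for large $n$.
Almost surely $\p_A(Z\ge\tau_A)>0$, so $G(\tau_A|\bx)\ge c$ for some
$\bx\in A$, and $G_A(\tau_A)\ge c/2$. Thus $\tau_A<t_A$, and (\ref{NA}) shows
that $A$ is retained.

Let such cells $A_n$ shrink to a point $\bx\in\cK$. The law of $(T,U)$ under
$\p_{A_n}$ converges weakly to its law given $\bX=\bx$. Suppose that $t=0$, or
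that $t$ is not an atom of $T$ given $\bX=\bx$. By (\ref{Dmin}) and its
analogue for $D$, both $D_{A_n}(t)$ and $\E_{A_n}D(t|\bX)$ tend to $D(t|\bx)$.
For $\nu$-almost every $t$, either $D(t|\bx)=0$ or $\p(T>t\mid\bX=\bx)>0$. In
the second case $t\le\tau_{A_n}$ eventually, by $(a)$. The density of
$d(1/G_{A_n})$ with respect to $\nu$ is $g_{A_n}/G_{A_n}^2$, which is at most
$4L/c^2$ on $[0,\tau_{A_n}]$. Dominated convergence gives $V_{A_n}\to V(\bx)$
and $\Xi_{A_n}\to0$.

Near $\bx$, $D(t|\bx')>0$ implies $G(t|\bx')\ge c$. So the same argument, with
points in place of cells, shows that $V$ is finite and continuous. Uniformity
follows by compactness.

$(c)$ For large $n$, a retained cell meeting $\cK$ would satisfy
$\p_A\{G(T|\bX)=0\}\ge c$ with a fixed $c>0$. By $(a)$ and (\ref{loc}), this
event is contained in $\{T>\tau_A\}$, whose probability tends to zero.
\end{proof}

Since $\cS$ is open and $V\ge1/L$, conditions $(A.1)$ and $(F)$ give
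$0<I<\infty$. It suffices to prove the theorem along an arbitrary sequence of
pilot samples in $\Omega_n$. From now on the pilot sample is treated as
nonrandom. Note that $w_A\le2L$, and that $w_AV_A=1+O(\en)$ when $w_A>0$.

\subsubsection{The integration weights}

Write $\hat\eta(x_0)=\sum_i(a_i-a_i')\xi_i$, where
$a_i=\alpha_{A(i)}/n_{A(i)}$ and $a_i'=\sum_A\alpha_Ac_i^A$. These weights
depend on the main sample only through its covariates. The vector $(a_i)$ is
constant on each cell and vanishes outside the window.

\begin{lemma}\label{lem2}
W.h.p.,
\begin{equation}\label{size}
\max_i|a_i|\le\frac\kappa{nh},\qquad\sum_i|a_i|\le\kappa,\qquad
\max_i|a_i'|\le\frac{\kappa M^2}n .
\end{equation}
Let $\phi$ be continuous on $[-1,1]$, and let $\phi_n$ be nonrandom functions
bounded by $J^\kappa$. Then, in probability, $\hat I\to I$ and
\begin{gather}
\sum_ia_i\phi(u_i)\to\int K\phi,\quad
nh\sum_ia_i^2V_{A(i)}\to\sigma^2,\quad
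nh\sum_ia_i^2\Xi_{A(i)}\to0,\label{lim}\\
nh\sum_ia_i^2\{\phi_n(\bX_i)-\E_{A(i)}\phi_n(\bX)\}\to0,\label{avg}\\
\sqrt{nh}\Big\{\sum_i(a_i-a_i')m_\psi(\bX_i)-\eta(x_0)-h^kb\Big\}\to0 .
\label{bias}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Prescribing margins in one box.} Call a closed box $B\subset\cS$
\emph{flat} if it has dyadic corners and
$\max_Bf\le(1+\frac1{20d})\min_Bf$. We claim that a fixed flat box has the
following property w.h.p.
\begin{quote}
$(*)$ Let $\mu_1,\dots,\mu_d$ be signed measures on the sides of $B$, with
equal total masses and with $|\mu_\ell(E)|\le y\Delta$ for all bins $E$. Then
there are weights on the $\bX_i\in B$, bounded by $\kappa y/n$, whose
$\ell$-th margin agrees with $\mu_\ell$ on the bins, for every $\ell$.
\end{quote}
To see this, rescale $B$ to the unit cube. Let $\hat p_\ell$ and
$\hat p_{\ell j}$ be the one- and two-dimensional histogram densities, on the
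bins, of the $n_B$ points in $B$. Each count has mean at least
$n\Delta^2/\kappa\ge M^2/\kappa$. So w.h.p.\ $n_B\ge n/\kappa$ and all these
histograms are within $1/(10d)$ of $1$.

Consider the weights $n_B^{-1}\{\theta_0+\sum_\ell\theta_\ell(X_{i,\ell})\}$,
where $\theta_0$ is a constant and each $\theta_\ell$ is constant on bins with
integral zero. Their total mass and their $\ell$-th marginal histogram are
\[
e_0=\theta_0+\sum_\ell\int\theta_\ell\hat p_\ell,\qquad
e_\ell=(\theta_0+\theta_\ell)\hat p_\ell
+\sum_{j\ge1,\,j\ne\ell}\int\theta_j(x_j)\hat p_{\ell j}(\cdot,x_j)\,dx_j .
\]
The linear map
$(\theta_0,\dots,\theta_d)\mapsto(e_0,e_1-e_0,\dots,e_d-e_0)$ sends its domain
into itself. In the sup norm it is within $(2d+1)/(10d)<1/2$ of the identity.
It therefore has an inverse of norm at most $2$, and $(*)$ follows.

\emph{Existence of controls.} Let $\cK\subset\cS$ be compact. We show that
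w.h.p.\ every window cell meeting $\cK$ has a control. Cover $\cK$ by the
interiors of finitely many flat boxes. By $(A.1)$, there are also flat boxes
$B^1,\dots,B^s$ such that the interiors of their first sides cover
$\mathcal C$ and each meets $\mathcal C$. By Lemma \ref{lem1}$(b)$, all these
boxes are eventually covered by retained cells.

For large $n$, a window cell $A$ meeting $\cK$ lies in a box $B^0$ of the first
family whose first side has $x_0$ in its interior. Since $n|A|M\Delta$ exceeds
a positive power of $n$, Chernoff's bound shows that, w.h.p.\ for all such $A$,
the right side of the second equation in (\ref{control}) is at most
$\kappa M\Delta$. Apply $(*)$ in $B^0$, with these margins for $\ell\ge2$ and
with the uniform probability $\mu_1^0$ on the first side.

It remains to add $q(x)dx-\mu_1^0$ to the first margin. This measure has mass
zero and a bounded density. It is carried by the first sides of
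$B^0,\dots,B^s$, whose interiors have a connected union. Passing mass through
the overlaps, we write it as a sum of $s+1$ measures of mass zero, with
densities bounded by $\kappa$, each carried by one of these sides. Apply $(*)$
to each of them, with $\mu_\ell=0$ for $\ell\ge2$. The sum of all the weights
obtained satisfies (\ref{control}) and is bounded by $\kappa M/n\le M^2/n$.

\emph{Limits.} Let $\hat f_A=n_A/(n|A|)$. W.h.p.\ it is within $\en$ of the
mean of $f$ on $A$, for all $A$. Regard a quantity indexed by the window cells
as a step function of $(u,\bz)\in[-1,1]\times[0,1]^{d-1}$, where
$x_1=x_0+hu$. For any such quantity $y_A$,
\[
\frac1{nh}\sum_An_Ay_A=\iint\hat f_Ay_A\,du\,d\bz .
\]
By $(A.2)$, outside a set of arbitrarily small measure, the slice
$\{x_1=x_0\}$ is the union of a compact subset of $\cS$ and a compact subset of
$\cS_0$. Apply Lemma \ref{lem1} and the existence of controls to compact
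neighbourhoods of these two sets. As $\hat f_Aw_A$ and $\hat f_Aw_A^2\Xi_A$ are
bounded, we obtain
\[
\hat f_Aw_A\to(\1_{\cS}f/V)(x_0,\bz),\qquad\hat f_Aw_A^2\Xi_A\to0
\]
in $L^1(du\,d\bz)$, in probability. Moreover $K_A\to K$ boundedly and in $L^2$.

It follows that $\hat I\to I$. As a system for the coefficients of $\pi$,
(\ref{moments}) has a matrix tending to the invertible matrix
$(\int_{-1}^1u^{j+j'}du)_{j,j'}$, and a right side tending to $0$. Hence
$\pi\to0$ uniformly on $[-1,1]$, and (\ref{size}) and (\ref{lim}) follow.

Under (\ref{size}), the expression in (\ref{avg}) is bounded in modulus by
$\kappa(nh)^{-1}\sum_A|\sum_{\bX_i\in A}\{\phi_n(\bX_i)-\E_A\phi_n\}|$, where
the outer sum is over the retained window cells. This bound has expectation at
most $M^\kappa(nh)^{-1/2}$.

Finally, replace each $m_\ell$ by its values at the midpoints of the bins. By
(\ref{control}), the Lipschitz property and $\sum_A\alpha_A=1$,
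\[
\sum_i(a_i-a_i')m_\psi(\bX_i)=\sum_ia_im_1(X_{i,1})-\int m_1q+O(M^2\Delta).
\]
By (\ref{moments}) and Taylor's formula, the sum on the right is
$m_1(x_0)+h^kb+o(h^k)$. Since $\sqrt{nh}\,M^2\Delta\le2M^3\sqrt h\to0$ and
$\sqrt{nh}\,h^k=O(1)$, we get (\ref{bias}).
\end{proof}

\subsubsection{The censoring weights}

Write $\lambda_i=\lambda(t|\bX_i)$. For $i$ at risk, put
\[
\rho_i(t)=\lambda_i-\sum_j\omega_{ij}(t)\lambda_j,
\]
and put $\rho_i(t)=0$ otherwise. Since $\Pi$ is a projection with diagonal
entries at most $1/M$,
\begin{equation}\label{omega}
|\omega_{ij}|\le2/M,\qquad
\sum_j\omega_{ij}^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le2/M .
\end{equation}

\begin{lemma}\label{lem3}
W.h.p.\ the covariates are such that the following holds for all $t$ and all
possible risk sets. Each cell has at most $\kappa MJ$ ungrouped indices at
risk, every grouped index satisfies $|\rho_i(t)|\le\en$, and
\begin{equation}\label{drift}
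\sqrt{nh}\sum_i(|a_i|+|a_i'|)\,|\rho_i(t)|\le\en .
\end{equation}
\end{lemma}

\begin{proof}
Let $e(\bx)\in\mathbb R^p$ list the monomials of degree less than $d/2$. Then
$\det(e(\bx_1),\dots,e(\bx_p))$ is a nonzero polynomial. The subset of a unit
cube on which a fixed nonzero polynomial has modulus at most $y$ has measure at
most $\kappa y^{1/\kappa}$ \cite{CW}. By $(F)$ and a union bound, w.h.p.\ this
determinant has modulus at least $n^{-\kappa}$ for all choices of $p$ distinct
observations. Then every set $\mathcal B$ of at least $p$ indices satisfies
\[
n^{-\kappa}\le\det\sum_{i\in\mathcal B}e(\bX_i)e(\bX_i)^\top\le n^\kappa .
\]
Removing an index multiplies this determinant by one minus its diagonal entry
in the hat matrix. In a peeling step this factor is at most $e^{-1/M}$. So
peeling any set removes at most $\kappa MJ$ indices.

Fix a cell. Once a cube has been visited, at most $\kappa MJ$ of its indices at
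risk have no group. For the unit cube this is the first assertion. A cube has
$2^d$ children, so it also follows that every group has at most $\kappa MJ$
members. By (\ref{omega}), $\sum_j|\omega_{ij}|\le\kappa\sqrt J$.

Let $r_i$ be the side of the cube in which $i$ was grouped, and put $r_i=2$ if
$i$ is ungrouped. For a grouped index,
$\sum_j\omega_{ij}e(\bX_j)=e(\bX_i)$. Taylor's formula on the intersection of
the cube and the cell, together with (\ref{loc}), gives
$|\rho_i|\le J^\kappa\min(r_i,1/M)^\beta$. This proves the second assertion.
For every index at risk, $|\rho_i|\le J^\kappa r_i^\beta$.

A cell meets at most $r^{-(d-1)}(2+h/r)$ dyadic cubes of side $r\le1$. Each of
them contains at most $\kappa MJ$ indices of the cell with $r_i>r$. There are
$2M^d$ window cells, and at most $M^d/h$ cells in all. By (\ref{size}),
\[
\sum_{i\text{ at risk}}(|a_i|+|a_i'|)\1_{\{r_i>r\}}
\le M^\kappa\min\Big\{1,\ \frac1{nhr^{d-1}}+\frac1{nr^d}\Big\}.
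\]
Since $\beta>\beta^*$, we can choose
\[
\frac12<\gamma<\frac\beta{d-1},\qquad\frac k{2k+1}<\gamma'<\frac\beta d .
\]
Both exponents are below $1$, so the minimum is at most
$(nhr^{d-1})^{-\gamma}+(nr^d)^{-\gamma'}$. Multiply by $(2r)^\beta$ and sum
over $r=1,\frac12,\frac14,\dots$. Both geometric series converge, and we get
\[
\sum_i(|a_i|+|a_i'|)|\rho_i|\le M^\kappa\{(nh)^{-\gamma}+n^{-\gamma'}\}.
\]
By $(H)$, this implies (\ref{drift}).
\end{proof}

Consider the filtration in which all the $(\bX_i,Y_i)$ are known at time $0$
and the $C_i$ are revealed as they occur. Put
\[
N_i(t)=\1_{\{C_i\le t\wedge T_i\wedge\tau_{A(i)}\}},\qquad
\tilde N_i(t)=N_i(t)-\int_0^tR_i\lambda_i\,d\nu .
\]
By $(C.1)$ and $(C.2)$, the $\tilde N_i$ are orthogonal martingales, with
$d\langle\tilde N_i\rangle=R_i\lambda_i\,d\nu$ and no common jumps. The matrix
$\Pi(t)$ is predictable. In what follows, $A$ stands for $A(i)$ in terms
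indexed by $i$.

We have $\log W_i(t)=\sum_j\int_0^t\log(1+\omega_{ij})\,dN_j$. By (\ref{bern})
and (\ref{omega}), w.h.p.\ its martingale part is $O(\en)$, uniformly in $i$
and $t$. Its compensator is $\int_0^tR_i(\lambda_i-\rho_i)\,d\nu+O(\en)$. Let
$\chi_i(t)$ indicate that $i$ is at risk and ungrouped, in which case
$\rho_i=\lambda_i$. By Lemma \ref{lem3} and (\ref{loc}), w.h.p., for all $i$
and all $t\le Z_i\wedge\tau_A$,
\[
W_i(t)G_A(t)=\exp\Big\{-\int_0^t\chi_i\lambda_i\,d\nu+O(\en)\Big\}.
\]
Consequently, in the same range,
\begin{equation}\label{W}
0\le W_i(t)\le6J,\qquad
|W_i(t-)-1/G_A(t)|\le\en+J^\kappa\int\chi_i\,d\nu .
\end{equation}

\subsubsection{Linearization and conclusion}

By the definition of $\omega_{ij}$,
\[
d\{(1-N_i)W_i\}=-W_i(t-)\Big(dN_i-\sum_j\omega_{ij}\,dN_j\Big)
=-\frac{W_i(t-)}{1-\Pi_{ii}}\,[(\Id-\Pi)\,dN]_i .
\]
Moreover $\xi_i=U_i\{1-N_i(\infty)\}W_i(\infty)$ unless $T_i>\tau_A$. By Lemma
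\ref{lem1}$(a)$, the expected number of indices with $T_i>\tau_A$ is at most
$M^\kappa$ in the window and $M^\kappa/h$ in all. By (\ref{size}) and
(\ref{W}), they contribute $O_P(M^\kappa/(nh))$.

Now write $dN_j=d\tilde N_j+R_j\lambda_j\,d\nu$. The second part contributes
\[
-\int\sum_i(a_i-a_i')U_iW_i(t-)\rho_i\,d\nu,
\]
which is $o_P((nh)^{-1/2})$ by (\ref{drift}) and (\ref{W}). Therefore
\begin{equation}\label{dec}
\hat\eta(x_0)=\sum_i(a_i-a_i')U_i-\int(v-v')^\top(\Id-\Pi)\,d\tilde N
+o_P((nh)^{-1/2}),
\end{equation}
where $v_i=a_iR_iU_iW_i(t-)/(1-\Pi_{ii})$, and $v_i'$ is defined likewise with
$a_i'$.

Call a predictable vector process $y$ \emph{negligible} if
\[
\|y\|_*^2:=nh\int\sum_iy_i^2R_i\lambda_i\,d\nu\to0\quad\text{in probability.}
\]
By Lenglart's inequality, $\int y^\top d\tilde N=o_P((nh)^{-1/2})$ in that
case. Set
\begin{align*}
y^{(0)}_i&=a_iR_iQ_A/G_A,\\
y^{(1)}_i&=a_iR_i\{U_i-Q(t|\bX_i)\}/G_A,\\
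y^{(2)}_i&=a_iR_i\{Q(t|\bX_i)-Q_A\}/G_A,
\end{align*}
and $\bar v=y^{(0)}+y^{(1)}+y^{(2)}$. Then
\begin{align*}
(\Id-\Pi)(v-v')-y^{(1)}-y^{(2)}
={}&(\Id-\Pi)(v-\bar v-v')+(\Id-\Pi)y^{(0)}\\
&-\Pi y^{(1)}-\Pi y^{(2)} .
\end{align*}
We show that the four terms on the right are negligible. Recall that
$R_i\lambda_i\le J^\kappa$, and that at any time at most $M^\kappa$ indices of
the window have $\chi_i=1$.

\emph{First term.} The matrix $\Id-\Pi$ is a contraction. By (\ref{size}) and
(\ref{W}), the squared norm of this term is w.h.p.\ at most
$\en+M^\kappa/(nh)+M^\kappa h$.

\emph{Second term.} The vector $y^{(0)}$ is constant on each group, and $\Pi$
reproduces constants there. So this term is carried by the ungrouped indices of
the window, and its squared norm is at most $M^\kappa/(nh)$.

\emph{Third term.} Fix $t$, and condition on the covariates and on all the
$R_i(t)$. Then $\Pi(t)$ is fixed, and by $(C.1)$ the $y_i^{(1)}(t)$ are
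independent and centred. The conditional mean of $\sum_i(\Pi y^{(1)})_i^2$ is
therefore at most $J^\kappa\sum_i\Pi_{ii}a_i^2$. Integrating over $t$, the mean
of $\|\Pi y^{(1)}\|_*^2$ given the covariates is w.h.p.\ at most $J^\kappa/M$.

\emph{Fourth term.} The matrix $\Pi$ acts as a contraction within each cell,
and there $\lambda_i\le\lambda_A+\en$. Hence
\[
\|\Pi y^{(2)}\|_*^2\le nh\int\sum_i(y_i^{(2)})^2\lambda_A\,d\nu+\en .
\]
By (\ref{loc}), the mean of the right side given the covariates is
$nh\sum_ia_i^2\phi_n(\bX_i)+O(\en)$, where, for $\bx\in A$,
\[
\phi_n(\bx)=\int_0^{\tau_A}\p(T\ge t\mid\bX=\bx)\{Q(t|\bx)-Q_A(t)\}^2
\,d(1/G_A)(t).
\]
Since $\E_A\phi_n=\Xi_A$, this mean tends to $0$ by (\ref{avg}) and
(\ref{lim}).

\smallskip
We also have $\sum_ia_i'\{U_i-m_\psi(\bX_i)\}=O_P(M^2/\sqrt n)$. Combining
these facts with (\ref{dec}) and (\ref{bias}) gives
\begin{equation}\label{lin}
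\sqrt{nh}\{\hat\eta(x_0)-\eta(x_0)-h^kb\}=\sqrt{nh}\sum_ia_i\zeta_i+o_P(1),
\end{equation}
where
\[
\zeta_i=U_i-m_\psi(\bX_i)-\int\frac{U_i-Q_A}{G_A}\,d\tilde N_i .
\]
Given the covariates, the $\zeta_i$ are independent, centred and bounded by
$J^\kappa$. The stochastic integral has mean zero given $(\bX_i,Y_i)$. So
\begin{align*}
\E_A\zeta^2&=\E_A\Var(U|\bX)+\int_0^{\tau_A}
\frac{\E_A[\{U-Q_A(t)\}^2\1_{\{T\ge t\}}g(t|\bX)]}{G_A^2(t)}\,\nu(dt)\\
&=V_A+O(\en),
\end{align*}
because $m_\psi$ and $g$ vary by at most $\en$ on $A$. By (\ref{avg}) and
(\ref{lim}), the conditional variance of $\sqrt{nh}\sum_ia_i\zeta_i$ tends to
$\sigma^2$ in probability. W.h.p.\ each summand is bounded by
$J^\kappa/\sqrt{nh}$. Lindeberg's theorem, applied given the covariates,
completes the proof. \qed

\subsection{Proof of Theorem \ref{th2}}

Under $\p_n^{\phi,s}$, the quantity $\sqrt{nh}\,\eta_h$ is shifted by
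$\int K\phi+O(h)$.

\emph{Regularity.} The log likelihood ratio of the complete data
$(Y_i,C_i,\bX_i)$ is
\[
(nh)^{-1/2}\sum_{i=1}^n\phi(u_i)s_i-\tfrac12\Sigma_n+o_P(1),\qquad
\Sigma_n=h^{-1}\E[\phi^2(u_1)s_1^2]=O(1).
\]
The sum here runs over the whole main sample. The pilot sample contributes
$o_P(1)$, because $n_0=o(n)$. Along a subsequence on which $\Sigma_n$
converges, Lindeberg's theorem gives joint asymptotic normality with
(\ref{lin}). We have
$\E(\zeta_is_i|\bX_i)=\E[\{U_i-m_\psi(\bX_i)\}s_i|\bX_i]=1$, so the limiting
covariance is $\lim\sum_ia_i\phi(u_i)=\int K\phi$. By Le Cam's third lemma, the
limit law in (\ref{lin}) is shifted by exactly this amount. This proves
regularity.

\emph{Lower bound.} Let $\bar s$ be the conditional expectation of $s$ given
the observation. One observation has likelihood ratio
$1+(nh)^{-1/2}\phi\bar s$. Fix $\epsilon>0$. By $(A.2)$, there are compact sets
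$\mathcal Z_1$ and $\mathcal Z_0$, with
$\{x_0\}\times\mathcal Z_1\subset\cS$ and
$\{x_0\}\times\mathcal Z_0\subset\cS_0$, whose union has measure at least
$1-\epsilon$. We define $s$ separately on three regions, omitting $\bx$ from
the notation.

For $\bz\in\mathcal Z_1$ and $x_1$ near $x_0$, take $s=s^*/V$, where
\[
s^*=U-m_\psi+\int_0^T\{U-Q(t)\}\,d(1/G)(t).
\]
This function is bounded, and Fubini's theorem gives $\E(s^*|\bX)=0$ and
$\E(s^*U|\bX)=V$. Its conditional expectation given the observation is
\begin{equation}\label{score}
U-m_\psi+\int_0^Z(U-Q)\,d(1/G)-(1-\delta)\frac{U-Q(Z)}{G(Z)} .
\end{equation}
Indeed, when $\delta=1$ both quantities equal $s^*$. When $\delta=0$ both equal
$Q(Z)/G(Z)-m_\psi-\int_0^ZQ\,d(1/G)$, since the part of the integral in $s^*$
beyond $Z$ has conditional mean zero. Expression (\ref{score}) is
$U-m_\psi-\int(U-Q)G^{-1}d\tilde N$, with $\tilde N$ no longer stopped at
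$\tau_A$. By the martingale isometry its conditional second moment is $V$.
Hence $\E(\bar s^2|\bX)=1/V$.

For $\bz\in\mathcal Z_0$ and $x_1$ near $x_0$, let
$\mathcal E=\{G(T|\bX)=0\}$. Take $s$ proportional to
$\{U-\E(U|\bX,\mathcal E)\}\1_{\mathcal E}$, normalized so that
$\E(sU|\bX)=1$. It is bounded, by $(A.3)$ and the definition of $\cS_0$. It
vanishes almost surely when $\delta=1$. For almost every censoring time $t$ we
have $\mathcal E\subset\{T>t\}$, and so $\E(s\mid\bX,T>t)=0$. Hence
$\bar s=0$.

Elsewhere take $s=(U-m_\psi)/\Var(U|\bX)$, for which $\E(\bar s^2|\bX)\le L$.

With this choice, $\bar\Sigma_n=h^{-1}\E[\phi^2(u_1)\bar s_1^2]$ satisfies
\[
\limsup_n\bar\Sigma_n\le(I+\epsilon L\sup f)\int\phi^2 .
\]
Take $\phi$ with $\int K\phi\ne0$, and pass to a subsequence on which
$\bar\Sigma_n\to\bar\Sigma$. The observed experiments
$(\p_n^{\theta\phi,s})_{\theta\in\mathbb R}$ are locally asymptotically normal
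with information $\bar\Sigma$. If $\bar\Sigma=0$, their laws merge in total
variation and no estimator is regular. Otherwise the convolution theorem
\cite[Theorem 3.11.2]{vdVW} shows that the limit law of a regular estimator has
$\mathcal N(0,(\int K\phi)^2/\bar\Sigma)$ as a convolution factor. Letting
$\epsilon\to0$ and $\phi\to K$ in $L^2$ gives the bound $\sigma^2$.

This argument does not use $(A.1)$. If the slice misses $\cS$, then $I=0$, and
the limit law would have normal factors of arbitrarily large variance. It would
then give mass zero to every bounded interval, which is impossible. \qed

\subsection{Proof of Theorem \ref{th3}}

$(i)$ In the proof of Theorem \ref{th1}, the weak continuity of the conditional
law served only to find the limits of $V_A$ and $\Xi_A$. The continuity of
$m_1^{(k)}$ served only to improve a remainder $O(h^k)$ to $o(h^k)$. All other
constants and exceptional probabilities are uniform over $\mathcal P(\beta,L)$.

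On this class, w.h.p.\ every cell is retained and has
$G_A(\tau_A)\ge1/(2L)$. Hence $\Xi_A\le V_A\le2L$. The window cells meeting a
fixed box, centred on the slice, have controls. So $w_A$ is bounded above
everywhere and bounded below on those cells. It follows that $\hat I$ is
bounded above and below, and that the matrix of (\ref{moments}) is within
$O(1/M)$ of a Gram matrix with eigenvalues bounded away from zero. Thus $\pi$
is bounded and (\ref{size}) holds.

The last two sums in (\ref{lim}) are then bounded. Consequently
$\sum_ia_i\zeta_i$ and $\int(\Pi y^{(2)})^\top d\tilde N$ are
$O_P((nh)^{-1/2})$, uniformly. The bias is $O(h^k)$, and the remaining terms
are negligible as before.

\medskip
$(ii)$ The inequality $\varrho<k/(2k+1)$ is equivalent to
\[
\frac{d-1}\beta+\max\Big(\frac1\beta,\frac1k\Big)>2+\frac1k,
\]
that is, to $\beta<\beta^*$. We compare two mixtures over random signs, as in
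\cite{RTLV,KBRW}. To keep the design uniform we use overlapping bumps whose
squares sum to one, as in \cite{AL}; see also \cite{HL} for lower bounds under
a uniform design.

Let $\varphi$ be smooth and supported in $[-1,1]^d$, with
$\sum_{j\in\mathbb Z^d}\varphi^2(\cdot-j)=1$. Let $\varphi_0$ be smooth and
supported in $[-1,1]$, with $0\le\varphi_0\le\varphi_0(0)=1$. Put
$r=n^{-\varrho/\beta}$, $\tilde h=n^{-\varrho/k}$ and $a=2^{-d/2}/4$. With
independent fair signs $\epsilon_j$, define
\[
\Theta(\bx)=\sum_j\epsilon_j\varphi(\bx/r-j),\qquad
p(x_1)=\frac1{24}\varphi_0\Big(\frac{x_1-x_0}{\tilde h}\Big).
\]
Then $|a\Theta|\le1/4$, and $\Theta(\bx)$ has mean $0$ and variance $1$.

Let $\theta\in\{0,c_0n^{-\varrho}\}$. Given $\bX$ and the signs, let $Y$ take
the values $0,\frac13,\frac23,1$ with respective probabilities
\[
\tfrac12+p(3+a\Theta),\quad\tfrac12-p(5+a\Theta),\quad
p\{1-a(\Theta-\theta)\},\quad p\{1+a(\Theta-\theta)\}.
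\]
Independently, let $C=\infty$ with probability $(1+\theta\Theta)/2$, and let
$C$ be uniform on $(\frac13,\frac23)$ otherwise. Then
\[
m_\psi(\bx)=\tfrac16-\tfrac13a\theta p(x_1),\qquad
\Var(U|\bX)\ge\tfrac1{72},\qquad g=\tfrac12(1-\theta\Theta),
\]
with $\nu$ uniform on $(\frac13,\frac23)$. Since $\theta r^{-\beta}\le c_0$ and
$\theta\tilde h^{-k}\le c_0$, all these laws belong to $\mathcal P(\beta,L)$
for small $c_0$ and large $n$. The target does not depend on the signs. By
$(Q)$, its two values differ by at least $ac_0n^{-\varrho}/100$ for large $n$.

An observation is of one of five types. The probabilities of observing $Y=0$
and $Y=\frac13$ do not involve $\theta$. Censoring has probability
$p(1-\theta\Theta)$, and its time is then uniform. The values $\frac23$ and $1$
are observed with probabilities
$\frac p2(1+\theta\Theta)\{1\mp a(\Theta-\theta)\}$. Averaged over the signs,
the last three probabilities are $p$, $p/2$ and $p/2$. So a single observation
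has the same law under both mixtures. Where $p=0$, its law involves neither
$\theta$ nor the signs.

Condition on the covariates. Link two observations if both have $p>0$ and their
covariates are within $2r$ in the sup norm. Under either mixture the connected
components are independent, and singletons have the same law under both. For
fixed signs, changing $\theta$ multiplies each of the five probabilities by
$1+O(c_0n^{-\varrho})$. The squared Hellinger distance is subadditive over
products and jointly convex. Hence a component with $j\ge2$ points contributes
at most $\kappa jc_0^2n^{-2\varrho}$.

The expected number of observations in such components is at most
$\kappa n^2\tilde hr^{d-1}(r\wedge\tilde h)$. The squared Hellinger distance
between the two mixtures is therefore at most
\[
\kappa c_0^2\,n^{2-2\varrho}\,\tilde h\,r^{d-1}(r\wedge\tilde h)=\kappa c_0^2 .
\]
For small $c_0$, their total variation distance is at most $1/2$. Every test
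between them then errs with probability at least $1/4$ under one of the two.
This gives $(ii)$ with $c=ac_0/200$. \qed

\end{document}
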